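# Near-optimality of the Worst-case area rule for approximating bounded convex functions of any number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many values of a convex function confine it between an upper and a lower bound. The Worst-case area rule of Siem, den Hertog and Hoffmann selects the next input so that the volume between these bounds is smallest after the least favourable outcome. Its convergence was left open, even for one variable. We analyse the rule for exactly evaluated convex functions with values in $[0,1]$, on any convex body of volume one in $\mathbb R^d$. After $n$ iterations the volume is at most $Cd\,n^{-2/d}$, where $C$ is an absolute constant. On every domain, the rule reaches an accuracy $\varepsilon\le 1/40$ with at most $C^d$ times the worst-case number of evaluations of the best deterministic method. On the cube, the minimal worst-case error turns out to be of order $n^{-2/d}$ with constants independent of $d$, and the rule attains it. For every function of positive affine surface area, the rule is asymptotically within an absolute factor of the best $n$ points chosen with knowledge of the function. For one variable we obtain the same convergence rates for the Average area rule. Only function evaluations are counted, not arithmetic.

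**Keywords:** approximation, convexity, greedy algorithm, Macbeath region, Sandwich algorithm.

## 1 Introduction

Optimal value functions and Pareto frontiers are often known to be convex, while each of their values is expensive to compute. One then wants to enclose the function between guaranteed bounds using few evaluations. Sandwich algorithms do this for one variable with the help of derivatives; see Burkard et al. (1991), Rote (1992) and Guérin et al. (2006).

Siem et al. (2007) developed Sandwich algorithms that need function values only, and proved convergence rates for interval bisection. They also proposed two rules that look one evaluation ahead. The *Worst-case area rule* minimizes the largest area that can remain between the bounds, and the *Average area rule* minimizes the mean of that area. These rules did well in their experiments, but came without convergence proofs. The authors named functions of several variables as the next problem.

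The Worst-case area rule makes sense in every dimension and has no mesh, partition or tuning parameter. It is not obvious that it works. One value does not give a supporting hyperplane, the lower bound is not convex, and the rule never plans a group of evaluations that would reveal a gradient.

We show that looking one step ahead is nearly as good as any planning. Let $f$ be convex with values in $[0,1]$ on a convex body of volume one in $\mathbb R^d$. Let $A_n$ be the volume between the bounds after $n$ iterations. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We prove the following.

1. We always have $A_n\le Cd\,n^{-2/d}$, and on the cube $A_n\le Cn^{-2/d}$. Up to absolute factors, these bounds are optimal among deterministic methods on the ball (when $d\,n^{-2/d}\le1$) and on the cube, respectively (Theorems 2 and 3).
2. On every domain, the rule reaches $A_n\le\varepsilon\le1/40$ within $C^d$ times the worst-case number of evaluations that any deterministic method needs merely to estimate $\int f$ within $\varepsilon$. With an extra factor $\log(1/\varepsilon)$, it also competes with methods designed for a small neighbourhood of $f$ (Theorem 4).
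3. If $f$ has positive affine surface area, then $A_n$ is asymptotically at most $C$ times the smallest volume that any $n$ evaluations of $f$ leave (Theorem 5). No smoothness is assumed.
4. For $d=1$, with both end points evaluated first, the Average area rule also satisfies $A_n\le Cn^{-2}$ and statement 3 (Theorem 6).

All upper bounds come from one inequality (Theorem 1). If no single evaluation is sure to remove much volume, then the gap between the bounds is small at every interior point, as measured by the Macbeath regions of the epigraph of $f$.

Section 2 describes the bounds and the geometric estimates that we need. Section 3 defines the rules and the benchmarks. Section 4 reviews earlier results and proves the convergence theorems. Section 5 contains two examples, and Section 6 lists open questions.

## 2 Approximating convex functions

### 2.1 Bounds based on function value evaluations

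Let $D\subset\mathbb R^d$ be compact and convex with volume $|D|=1$, and let $F$ be the class of convex functions $f:D\to[0,1]$. Other volumes and other known bounds on $f$ reduce to this case by scaling. We write $\kappa$ for the volume of the $d$-dimensional unit ball, and
$$k=d+1,\qquad \theta=\frac2{d+2}.$$

Given the values of $f$ at finitely many points, call $g\in F$ *consistent* if it has the same values there. Let $u$ and $l$ be the pointwise supremum and infimum of the consistent functions. Multivariate bounds of this kind were studied by Siem et al. (2006). The function $u$ is itself consistent. The function $l$ is upper semicontinuous on $\operatorname{int}D$, hence measurable. The *Uncertainty volume* is
$$A=\int_D(u-l)\le1 .$$

Suppose that $d=1$ and that both end points are data points. Between two consecutive data points, $u$ is then the chord, and $l$ is the maximum of $0$ and the extensions of the neighbouring chords. These are the bounds of Siem et al. (2007), with the lower bound cut off at $0$.

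### 2.2 Macbeath regions

For a convex set $L\subset\mathbb R^k$, put
$$m_L(w)=|L\cap(2w-L)| .$$
The set $L\cap(2w-L)$ is the region of Macbeath (1952). It is empty when $w\notin L$. By the Brunn–Minkowski inequality, $m_L^{1/k}$ is concave on $L$.

Fix $f\in F$, put $f=+\infty$ outside $D$, and let $K$ be the epigraph of $f$. For $x\in\operatorname{int}D$ and $h\ge0$, let
$$m(x,h)=m_K\big(x,f(x)+h\big)=\int_{\mathbb R^d}\big(2h+2f(x)-f(x+z)-f(x-z)\big)_+\,dz. \tag{1}$$
This increases continuously and strictly from $0$ to $\infty$ with $h$. Define $h_s(x)$ by $m(x,h_s(x))=s$, and put
$$\omega(s)=\int_D\min\{h_s(x),\,2-f(x)\}\,dx=\big|\{(x,y)\in K:\ y\le2,\ m_K(x,y)\le s\}\big| .$$
The function $\omega$ is continuous and nondecreasing, with $\omega(0)=0$. It is a version of the wet part of Bárány and Larman (1988).

By Alexandrov's theorem, $f$ has a second-order expansion with Hessian $H(x)$ at almost every $x$. The *affine surface area* of $f$ is the finite number
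$$\Omega(f)=\int_D(\det H(x))^{1/(d+2)}\,dx .$$

We use the following facts, where $^\circ$ denotes the polar body. Schneider (2014) is a reference for the first three.

* For a convex body $T\subset\mathbb R^d$ we have $|T-T|\le4^d|T|$ (Rogers–Shephard).
* Some $\sigma\in\operatorname{int}T$ satisfies $|T|\,|(T-\sigma)^\circ|\le\kappa^2$ (Blaschke–Santaló).
* Every convex body contains an ellipsoid whose dilate by the factor $d$ about its centre contains the body (John).
* For an origin-symmetric convex body $B\subset\mathbb R^d$ we have $|B|\,|B^\circ|\ge2^{-d}\kappa^2$ (Kuperberg, 2008).
* For a convex body $L\subset\mathbb R^k$, let $L_t$ be the intersection of the closed halfspaces that miss at most volume $t$ of $L$. Schütt and Werner (1990) proved that
$$\lim_{t\downarrow0}t^{-\theta}\big(|L|-|L_t|\big)=\tfrac12\Big(\frac{d+2}{\kappa}\Big)^{\theta}\int_{\partial L}\mathcal K^{1/(d+2)}, \tag{2}$$
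where $\mathcal K$ is the generalized Gauss curvature.

The first lemma relates $m$ to the set of approximate subgradients
$$T(x,h)=\{\sigma:\ f(x')\ge f(x)+\sigma\cdot(x'-x)-h\ \text{ for all }x'\in D\}.$$
The idea of combining Macbeath regions with volume products appears in Arya et al. (2023).

**Lemma 1.** *Let $x\in\operatorname{int}D$, $h>0$ and $T=T(x,h)$.*

*(a) We have $m(x,h)\ge8^{-d}\kappa^2h^{d+1}/|T|$.*

*(b) There is an affine function $a$ with $a(x)=f(x)+h$, with $a\le f+2h$ on $D$, and with $\int_D(a-f)_+\le2\cdot16^d\,m(x,h)$.*

*Proof.* The set $T$ is a convex body. The function $z\mapsto\inf_{\lambda>0}(f(x+\lambda z)-f(x)+h)/\lambda$ is finite and sublinear, and its linear minorants are the elements of $T$. It is therefore the support function of $T$.

Take a subgradient $\sigma_0$ at $x$ and put $\psi(z)=f(x+z)-f(x)-\sigma_0\cdot z\ge0$. If $z$ is in the interior of $h(T-T)^\circ$, there are $\lambda,\mu>0$ with
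$$\frac{\psi(\lambda z)+h}{\lambda}+\frac{\psi(-\mu z)+h}{\mu}<h .$$
This forces $\lambda,\mu>1$, so convexity gives $\psi(z)+\psi(-z)<h$. By (1), $m(x,h)\ge h^{d+1}|(T-T)^\circ|$. The inequalities of Kuperberg and Rogers–Shephard now give (a).

For (b), take $\sigma$ from the Blaschke–Santaló inequality and let $a(x+z)=f(x)+h+\sigma\cdot z$. Since $\sigma\in T$, we have $a\le f+2h$. If $a(x+z)>f(x+z)$, then $(\sigma'-\sigma)\cdot z<2h$ for all $\sigma'\in T$, so $z\in2h(T-\sigma)^\circ$. Hence $\int(a-f)_+\le(2h)^{d+1}\kappa^2/|T|$, and (a) completes the proof. $\square$

**Lemma 2.** *For every $f\in F$ and $s>0$ the following hold.*

*(a) $\omega(s)\le4(d+1)s^\theta$.*

*(b) If $D=[0,1]^d$, then $\omega(s)\le Cs^\theta$.*

*(c) $\limsup_{s\downarrow0}s^{-\theta}\omega(s)\le C\kappa^{-\theta}\Omega(f)$.*

*(d) If $\lambda\ge1$, then $\omega(\lambda^ks)\ge\min\{1/2,\ \lambda\,\omega(s)/2\}$.*

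*Proof.* Let $L=\{(x,y)\in K:y\le2\}$. Then $1\le|L|\le2$ and $m_L\le m_K$.

(a) Let $B\subset\mathbb R^k$ be the centred ball of volume $|L|$. We have $m_L(w)=(1_L*1_L)(2w)$; see Schmuckenschläger (1992) for the distribution function of this convolution. Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) gives $\int_Em_L\le\int_{E^*}m_B$, where $E^*$ is the centred ball of volume $|E|$. Taking $E=\{m_L>2s\}$, we find
$$\int(m_L-2s)_+\le\int(m_B-2s)_+ .$$
The functions $m_L$ and $m_B$ vanish outside $L$ and $B$, respectively, and both have integral $2^{-k}|L|^2$. Consequently
$$s\,\omega(s)\le\int_L(2s-m_L)_+\le\int_B(2s-m_B)_+\le2s\,|\{w\in B:m_B(w)<2s\}| .$$

In the unit ball, the Macbeath region at $(1-\delta)e_1$ is a translate of
$$\{z:\ |z|^2+2(1-\delta)|z_1|\le\delta(2-\delta)\}.$$
This set contains the ellipsoid with semi-axes $\delta,\sqrt\delta,\dots,\sqrt\delta$. Hence $m_B\ge\delta^{1/\theta}|B|$ at relative depth $\delta$. The points of relative depth below $\delta$ have volume at most $k\delta|B|$. Thus $\omega(s)\le2k|L|(2s/|L|)^\theta\le4ks^\theta$.

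(b) We use a dyadic decomposition of the cube, as in Guntuboyina and Sen (2013), and a shear due to Minty (1962). Split $(0,1)$ into the intervals $[2^{-j},2^{1-j}]$, $j\ge2$, and their mirror images. Let $Q=I_1\times\dots\times I_d$ be a product of such intervals. Fix $h\le2$ and put
$$Z=\{(x,\sigma):x\in Q,\ \sigma\in T(x,h)\}.$$
If $x\in Q$ and $|z_i|\le|I_i|$ for all $i$, then $x+z\in D$. So $\sum_i|I_i||\sigma_i|\le3$ on $Z$. Adding the defining inequalities of two elements of $Z$ gives
$$(x-x')\cdot(\sigma-\sigma')\ge-2h. \tag{3}$$

Let $\bar x$ be the centre of $Q$, and put
$$\xi_i=(x_i-\bar x_i)/|I_i|,\qquad \eta_i=|I_i|\sigma_i,\qquad \zeta=\xi+d\eta .$$
The map $(x,\sigma)\mapsto(\zeta,\eta)$ preserves volume. On $Z$ we have $\|\zeta\|_1\le7d/2$, so $\zeta$ lies in a set of volume $(7d)^d/d!\le(7e)^d$. For two elements with the same $\zeta$, inequality (3) reads $d|\eta-\eta'|^2\le2h$. Since $\kappa\ge2^dd^{-d/2}$, we get
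$$|Z|\le(7e)^d\kappa\,(2h/d)^{d/2}\le14^d\kappa^2h^{d/2}.$$

If $h_s(x)\ge h$, Lemma 1(a) gives $|T(x,h)|\ge8^{-d}\kappa^2h^{d+1}/s$. Therefore
$$|\{x\in Q:h_s(x)\ge h\}|\le\min\{|Q|,\ 112^d\,s\,h^{-1-d/2}\}.$$
Integration over $h$ yields $\int_Q\min\{h_s,2\}\le3\cdot112^2\,|Q|^{1-\theta}s^\theta$. Finally, the lengths $|I|$ sum to one, and Jensen's inequality gives
$$\sum_Q|Q|^{1-\theta}=\Big(\sum_I|I|^{1-\theta}\Big)^d\le\Big(\sum_I|I|^{1/3}\Big)^{3d/(d+2)}\le7^3 .$$

(c) Put $t=2\cdot16^ds$. By Lemma 1(b), almost every point counted by $\omega(s)$ lies on a hyperplane that cuts at most volume $t$ from $L$. Hence
$$\omega(s)\le|L|-|L_t|. \tag{4}$$
Apply (2) to the closure of $L$. The top and the vertical part of its boundary contribute nothing, and the graph of $f$ contributes $\Omega(f)$. The factor $(2\cdot16^d(d+2))^\theta$ is bounded by an absolute constant.

(d) We may assume $\omega(\lambda^ks)<1/2$. The convex set $L^s=\{w\in L:m_K(w)>s\}$ has volume $|L|-\omega(s)$. Concavity of $m_K^{1/k}$ gives
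$$L^s\supseteq(1-\lambda^{-1})L+\lambda^{-1}L^{\lambda^ks}.$$
By Brunn–Minkowski, $1-\omega(s)/|L|\ge(1-\omega(\lambda^ks)/|L|)^{1/\lambda}$. Take logarithms, and use $-\log(1-r)\ge r$ on the left and $-\log(1-r)\le2r$, valid for $r\le1/2$, on the right. $\square$

## 3 Iterative strategies

For $x\in D$, let $Y(x)$ be the interval of values that consistent functions take at $x$. Let $A(x,y)$ be the Uncertainty volume after the point $(x,y)$ has been added to the data. The *guaranteed reduction* at $x$ and its supremum are
$$G(x)=A-\sup_{y\in Y(x)}A(x,y),\qquad G=\sup_{x\in D}G(x).$$
The Worst-case area rule maximizes $G(x)$. We allow a rough maximization, which also avoids the question of whether the supremum is attained.

---
**Algorithm 1** Worst-case area rule

INPUT: any finite set of data points, possibly empty.

WHILE $A>0$ DO

&emsp;SELECT $x^0\in D$ with $G(x^0)\ge2^{-d}G$.

&emsp;Evaluate $f(x^0)$ and update $u$ and $l$.

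ENDWHILE

---

We write $A_n$ for the Uncertainty volume after $n$ iterations, with $A_n=0$ once the algorithm has stopped. The algorithm does not use a target accuracy.

The Average area rule maximizes instead the mean $\Gamma(x)$ of $A-A(x,y)$, with $y$ uniform on $Y(x)$. We consider it for $D=[0,1]$, with both end points in the initial data. Let $\tau$ be the largest area between the bounds over an interval between consecutive data points. We allow any $x^0$ with $\Gamma(x^0)\ge\sup\Gamma-\tau/1000$.

We compare the rules with two benchmarks.

* For a class $\mathcal C$ of convex functions on $D$, let $N(\mathcal C,\varepsilon)$ be the least number of adaptively chosen values from which a deterministic method can estimate $\int_Dg$ within $\varepsilon$ for every $g\in\mathcal C$. A method that reaches Uncertainty volume $\varepsilon$, or $L_1$ error $\varepsilon$, also performs this task. Let $e_n$ be the minimal worst-case error for this task on $F$ with $n$ values.
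* For a single $f\in F$, let $A_n^*(f)$ be the infimum of the Uncertainty volume over all sets of $n$ data points. These points may be chosen with full knowledge of $f$.

## 4 Convergence

### Earlier results

For one variable, Siem et al. (2007) obtain area $O(n^{-2})$ by bisection if the slopes at the end points are finite, and $O(n^{-1})$ otherwise. Guérin et al. (2006) need no slope bound, but use derivatives. Comparisons with the best method for an individual univariate function were made by Daskalakis et al. (2016) for the Chord algorithm, and by Simchowitz et al. (2018) for convex regression in the maximum norm. The local modulus of the latter paper is a one-variable relative of (1).

On the cube, Katscher et al. (1996) proved
$$c_d\,n^{-2/d}\le e_n\le Cd\,n^{-2/d}, \tag{5}$$
with $c_d$ exponentially small in $d$. Hinrichs et al. (2011) showed that $N(F,\varepsilon)\ge(11/10)^d/(2d+2)$ for small fixed $\varepsilon$. Bonito et al. (2026) determine the rates for fixed designs on the cube in $L_p$, partly up to logarithms and with constants that depend on $d$. The role of affine surface area in best approximation of smooth bodies is classical; see Gruber (1993).

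One-step optimal methods are a general theme of Sukharev (1992). For Gaussian process models, Bect et al. (2019) prove consistency of one-step uncertainty reduction. Kamenev (1992) analyses greedy polyhedral approximation based on support function evaluations. We know of no earlier convergence rate for either area rule.

### Volume reduction per iteration

Let $P$ be the epigraph of $u$. It is contained in the epigraph of every consistent function.

**Lemma 3.** *Let $q$ lie in the epigraph of a consistent function, and let $w\in P$. If $(q+w)/2\notin\operatorname{int}P$, then $G\ge\frac12\,5^{-k}m_P(w)$.*

*Proof.* The set $M=\{v:w\pm v\in P\}$ is symmetric and has volume $m_P(w)$. Put
$$z=\frac{q+w}2,\qquad p=\frac{2q+w}3,\qquad z'=\frac{4q+w}5 .$$
Choose a nonzero linear function $\ell$ with $\ell\le\ell(z)$ on $P$. As $\ell(w)\le\ell(z)$, we have $\ell(z')\ge\ell(z)$. Let $M^+=\{v\in M:\ell(v)>0\}$, which has half the volume of $M$. The sets
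$$S_1=z+\tfrac14M^+,\qquad S_2=z'+\tfrac15M^+$$
are disjoint from $P$. For $v\in M$ we have
$$z+\tfrac14v=\tfrac34p+\tfrac14(w+v),\qquad z'+\tfrac15v=\tfrac45q+\tfrac15(w+v), \tag{6}$$
$$p=\tfrac56\big(z'+\tfrac15v\big)+\tfrac16(w-v). \tag{7}$$
The consistent epigraph that contains $q$ also contains $P$ and $p$. By (6) it contains $S_1$ and $S_2$. Hence both sets lie between the graphs of $l$ and $u$.

Write $p=(x^0,\eta)$ and evaluate at $x^0$, with outcome $y^0$.

If $y^0\le\eta$, every epigraph that remains consistent contains $p$. By (6) it contains $S_1$, so $S_1$ lies above the new upper bound.

If $y^0>\eta$, no epigraph that remains consistent contains $p$. By (7) none contains a point of $S_2$, so $S_2$ lies below the new lower bound.

In both cases $A$ decreases by at least $\frac12\,5^{-k}|M|$. $\square$

**Theorem 1.** *Let $f\in F$ be consistent with an arbitrary finite data set. For every $s>2\cdot10^kG$ we have $u-l\le h_s$ on $\operatorname{int}D$. Consequently*
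$$A\le\omega(2\cdot10^kG). \tag{8}$$

*Proof.* Put $t=2\cdot5^kG$, so that $s>2^kt$. Suppose that $m_P(w)>t$. By Lemma 3,
$$(q+w)/2\in P\quad\text{for every }q\text{ in a consistent epigraph}. \tag{9}$$
In particular, the image of $K\cap(2w-K)$ under $q\mapsto(q+w)/2$ lies in $P$. This image is symmetric about $w$. Thus
$$m_P(w)>t\quad\Longrightarrow\quad m_P(w)\ge2^{-k}m_K(w). \tag{10}$$

Fix $x\in\operatorname{int}D$ and put $y^*=f(x)+h_s(x)$. For $y\ge y^*$ we have $m_K(x,y)\ge s$. By (10), the function $y\mapsto m_P(x,y)$ takes no value in the interval $(t,2^{-k}s)$ for $y\ge y^*$. This function is continuous and tends to infinity, by (1) applied to $u$. Therefore $m_P(x,y^*)>t$.

Now apply (9) with $w=(x,y^*)$ and $q=(x,g(x))$, where $g$ is consistent. This gives $g(x)+y^*\ge2u(x)$. Taking the infimum over $g$, we find
$$u(x)-l(x)\le y^*-u(x)\le h_s(x).$$
Also $u-l\le1\le2-f$. Integration gives $A\le\omega(s)$, and (8) follows by continuity of $\omega$. $\square$

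### Convergence rates

**Theorem 2.** *For every $D$, every $f\in F$ and every $n\ge1$, Algorithm 1 satisfies $A_n\le Cd\,n^{-2/d}$. If $D=[0,1]^d$, then $A_n\le Cn^{-2/d}$.*

*Proof.* Suppose that $A\le\beta G^\theta$ in every iteration. Then
$$A_{n+1}\le A_n-2^{-d}(A_n/\beta)^{1+d/2}.$$
Since $(1-r)^{-d/2}\ge1+dr/2$, the quantity $A_n^{-d/2}$ grows by at least $d\,2^{-d-1}\beta^{-1-d/2}$ in each iteration. Hence
$$A_n\le16\,\beta^{1+2/d}\,n^{-2/d}. \tag{11}$$
We have $(2\cdot10^k)^\theta\le100$. By (8) and Lemma 2, we may take $\beta=400(d+1)$ in general and $\beta=C$ on the cube. In both cases $\beta^{2/d}$ is bounded by an absolute constant. $\square$

### Comparison with the best method

The lower bounds use the usual argument of two functions with the same data.

**Lemma 4.** *Let $g_0\le g$ be bounded convex functions on $D$, and let $t>0$. Suppose that for each $x\in\operatorname{int}D$ there is an affine function $a\le g$ with*
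$$\max\{a(x),g_0(x)\}=g(x),\qquad\int_D(a-g_0)_+\le t .$$
*If $\mathcal C$ contains all convex functions between $g_0$ and $g$, then*
$$N(\mathcal C,\varepsilon)\ge\frac1t\Big(\int_D(g-g_0)-2\varepsilon\Big).$$

*Proof.* Run a method with $n$ evaluations on $g$. Let $a_1,a_2,\dots$ be the affine functions belonging to its interior evaluation points. Put $\tilde g=\max\{g_0,a_1,a_2,\dots\}$ on $\operatorname{int}D$ and $\tilde g=g$ on $\partial D$.

The function $\tilde g$ is convex. Indeed, a segment in $D$ either lies in $\partial D$ or meets it at most in its end points, where we have only raised the values. The method cannot distinguish $\tilde g$ from $g$. So $2\varepsilon\ge\int(g-\tilde g)\ge\int(g-g_0)-nt$. $\square$

**Theorem 3.** *Start Algorithm 1 without data. For all $n,d\ge1$, on the cube,*
$$c\,n^{-2/d}\le e_n\le\sup_{f\in F}A_n\le C\,n^{-2/d}.$$
*On the Euclidean ball of volume one, the same inequalities hold with $\min\{1,d\,n^{-2/d}\}$ in place of $n^{-2/d}$.*

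*Proof.* The estimate $\int(u+l)/2$ has error at most $A_n/2$, so the upper bounds follow from Theorem 2 and $A_n\le1$.

Let $\varepsilon\le1/40$, and suppose that $D$ lies in the centred ball of radius $R$. Take $g_0=|x|^2/(2R^2)$ and $g=g_0+3\varepsilon$. A tangent plane of $g$ exceeds $g_0$ by at most $3\varepsilon$, and only on a ball of radius $R\sqrt{6\varepsilon}$. Lemma 4 gives
$$N(F,\varepsilon)\ge\frac{(6\varepsilon)^{-d/2}}{3\kappa R^d}. \tag{12}$$
For the centred cube, $R=\sqrt d/2$. As $\kappa\le(2\pi e/d)^{d/2}$, we obtain $N(F,\varepsilon)\ge\frac13(26\varepsilon)^{-d/2}$.

For the ball we have $\kappa R^d=1$. Put
$$\phi=\tfrac12\big(d|x|^2/R^2-d+1\big),\qquad g_0=\phi_+,\qquad g=(\phi+8\varepsilon)_+ .$$
The part of $D$ where $\phi\ge0$ has volume at least $1-e^{-1/2}>3/8$, so $\int(g-g_0)\ge3\varepsilon$. The tangent planes of $\phi+8\varepsilon$ satisfy the conditions of Lemma 4 with $t=8\varepsilon(16\varepsilon/d)^{d/2}$. Thus $N(F,\varepsilon)\ge\frac18(d/(16\varepsilon))^{d/2}$.

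In both cases, taking $\varepsilon$ to be a small absolute multiple of the claimed rate gives $N(F,\varepsilon)>n$. $\square$

Theorem 3 removes the dependence on $d$ from both sides of (5). It also shows that the domain matters: for large $n$, the optimal error on the ball is larger than on the cube by a factor of order $d$. The next theorem shows that the rule adapts to every domain, and to the function as well. Define
$$\mathcal N(f,\varepsilon)=\Big\{g\text{ convex on }D:\ 0\le g-f\le1,\ \int_D(g-f)\le4\varepsilon\Big\}.$$

**Theorem 4.** *Let $D$ be arbitrary, let $f\in F$, and let $0<\varepsilon\le1/40$. The number of iterations after which Algorithm 1 has $A\le\varepsilon$ is at most*
$$C^d\,N(F,\varepsilon),$$
*and also at most*
$$C^d\log(1/\varepsilon)\,N\big(\mathcal N(f,\varepsilon),\varepsilon\big).$$

*Proof.* Let $N$ be either of the two numbers $N(\cdot,\varepsilon)$ in the statement. We first show that
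$$G\ge\frac{A}{C^dN}\qquad\text{whenever }A>\varepsilon. \tag{13}$$

By (8), $G>0$. Put $s=40^k\cdot2\cdot10^kG$ and $t=2\cdot16^ds$. By (8) and Lemma 2(d),
$$\omega(s)\ge\min\{1/2,\,20A\}\ge\max\{20\varepsilon,\,A/2\}.$$

Let $\mathcal A$ be the set of affine functions $a$ with $a\le f+4$ on $D$ and $\int(a-f)_+\le t$. Put $g=\max\{f,\sup\mathcal A\}$. Lemma 1(b), with $h=\min\{h_s(x),2-f(x)\}$, shows that
$$I:=\int_D(g-f)\ge\omega(s).$$
At an interior point $x$ the supremum is attained, because the members of $\mathcal A$ with $a(x)\ge0$ form a compact set. So the pair $(f,g)$ satisfies the conditions of Lemma 4 with this $t$.

The pair $(f/5,g/5)$ lies in $F$ and satisfies those conditions with $t/5$. Since $I\ge20\varepsilon$, we get
$$N(F,\varepsilon)\ge\frac{I-10\varepsilon}t\ge\frac I{2t}.$$

Next put $\rho=4\varepsilon/I\le1/5$. The pair $(f,\,f+\rho(g-f))$ lies in $\mathcal N(f,\varepsilon)$. It satisfies the conditions with $\rho t$: use $\rho a+(1-\rho)a_0$, where $a_0$ supports $f$ at $x$. Hence
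$$N(\mathcal N(f,\varepsilon),\varepsilon)\ge\frac{2\varepsilon}{\rho t}=\frac I{2t}.$$
In both cases $N\ge A/(4t)$. This proves (13), and also that $N\ge1$.

By (13), each iteration multiplies $A$ by at most $1-1/(C^dN)$, after enlarging $C$. Passing from a volume $A'>\varepsilon$ to $\varepsilon$ therefore takes at most $1+C^dN\log(A'/\varepsilon)$ iterations. With $A'\le1$, this is the second bound.

For the first bound, let $N=N(F,\varepsilon)$. By John's theorem, a volume-preserving affine map places $D$ in a centred ball with $\kappa R^d\le d^d$. So (12) gives $3N\ge(6d^2\varepsilon)^{-d/2}$. By Theorem 2, $A\le Cd^3\varepsilon$ after $3N$ iterations. At most $1+C^dN\log(Cd^3)$ further iterations are needed, and the logarithm can be absorbed in $C^d$. $\square$

### Comparison with the best points for a given function

**Theorem 5.** *For $f\in F$, put $\Lambda=\kappa^{-2/d}\,\Omega(f)^{(d+2)/d}$. Algorithm 1 satisfies*
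$$c\Lambda\le\liminf_{n\to\infty}n^{2/d}A_n^*(f),\qquad\limsup_{n\to\infty}n^{2/d}A_n\le C\Lambda .$$
*In particular, if $\Omega(f)>0$, then $\limsup_n A_n/A_n^*(f)\le C$.*

*Proof.* We have $G\le A$, and $A_n\to0$ by Theorem 2. By (8) and Lemma 2(c), any $\beta>C\kappa^{-\theta}\Omega(f)$ satisfies $A\le\beta G^\theta$ from some iteration on. The upper bound now follows from (11).

For the lower bound, assume $\Omega=\Omega(f)>0$ and put $\rho=(\det H)^{1/(d+2)}$. By the theorems of Lusin and Egorov, there is a compact set $E\subset\operatorname{int}D$ with $\int_E\rho\ge\Omega/2$ on which $H$ is continuous and positive definite and the second-order expansion holds uniformly. For an affine function $a\le f$ and $\delta>0$, let
$$S(a)=\{x\in E:\ f(x)-a(x)\le\delta\rho(x)\}.$$
If $x$ and $x+z$ belong to $S(a)$, then
$$f(x)+f(x+z)-2f(x+z/2)\le\delta\big(\rho(x)+\rho(x+z)\big).$$
The left side is nondecreasing along rays in $z$. It equals $(\frac14+o(1))\,z^TH(x)z$ as $z\to0$, uniformly for $x\in E$. So for all small $\delta$, independently of $a$, the vector $z$ is small, and
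$$z^TH(x)z\le9\delta\rho(x),\qquad\rho(x+z)\le2\rho(x).$$
The ellipsoid described by the first inequality has volume $\kappa(9\delta)^{d/2}/\rho(x)$. Therefore
$$\int_{S(a)}\rho\le2\kappa(9\delta)^{d/2}.$$

Given $n$ data points, take $a_0=0$ and a supporting affine function $a_i$ of $f$ at each interior data point. The function equal to $\max_ia_i$ on $\operatorname{int}D$ and to $f$ on $\partial D$ is consistent. It lies more than $\delta\rho$ below $f$ on $E\setminus\bigcup_iS(a_i)$. Thus
$$A_n^*(f)\ge\delta\big(\Omega/2-2(n+1)\kappa(9\delta)^{d/2}\big).$$
For large $n$ we may choose $\delta=\frac19\big(\Omega/(8(n+1)\kappa)\big)^{2/d}$. The right side is then $\delta\Omega/4\ge c\Lambda(n+1)^{-2/d}$. $\square$

### The Average area rule

A point with a large average reduction can give almost no actual reduction. For one variable we show that this cannot happen often.

**Theorem 6.** *Let $D=[0,1]$ and $f\in F$, and let both end points be in the initial data. The Average area rule satisfies $A_n\le Cn^{-2}$ for all $n\ge1$, and $\limsup_n n^2A_n\le C\,\Omega(f)^3$. In particular, if $\Omega(f)>0$, then $\limsup_nA_n/A_n^*(f)\le C$.*

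*Proof.* Call the intervals between consecutive data points *cells*. The gap $\gamma=u-l$ is concave on each open cell. We may assume $\tau>0$.

For a candidate $x$, write the outcome as $u(x)-r\gamma(x)$, with $r\in[0,1]$. The reduction in area is the sum of three nonnegative parts, which come from the cell of $x$ and from its left and right neighbours. Let $a_0,a_-,a_+$ be the areas over these cells, with area $0$ for a missing neighbour. Let $\Gamma_0,\Gamma_-,\Gamma_+$ be the means of the three parts.

Each part is convex in $r$, since the new upper bound is affine in $r$ and the new lower bound is a maximum of affine functions of $r$. The parts from the neighbours vanish at $r=0$. This gives $\Gamma_\pm\le a_\pm/2$ and $G\le\tau$. We need two further facts.

First, $\Gamma_+(x)$ is nondecreasing as $x$ moves to the right in its cell. Indeed, if $b$ is the right end of the cell, the slope of the chord ending at $b$ increases by $r\gamma(x)/(b-x)$. This is nondecreasing in $x$ by concavity.

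Second, $\Gamma_0\ge a_0/\sqrt3>0.577a_0$ at the midpoint of a cell. To see this, let $V$ be the length of the cell times the gap at its midpoint. The new upper bound removes area $rV/2$. The two new chords and their extensions enclose area $rV$ over the cell. Hence
$$\Gamma_0\ge\int_0^{1/\sqrt3}(a_0-rV)\,dr+\int_{1/\sqrt3}^1\frac{rV}2\,dr=\frac{a_0}{\sqrt3}.$$

Call an iteration *idle* if its actual reduction is below $\tau/1000$. Consider an idle iteration at $x$. Convexity in $r$ gives $\Gamma_0(x)\le a_0/2+\tau/2000$. Let $J$ be the union of the cell of $x$ and its neighbours. We claim that the area over $J$ exceeds $\tau/100$ on each side of $x$.

*Case $a_0\le\tau/10$.* Comparison with the midpoint of a cell of area $\tau$ gives $\Gamma(x)\ge0.576\tau$. So $a_-+a_0+a_+\ge1.151\tau$. Since $a_\pm\le\tau$, both $a_-$ and $a_+$ exceed $\tau/20$.

*Case $a_0>\tau/10$.* By symmetry, assume that $x$ is not to the right of the midpoint of its cell. Comparison with that midpoint, using the two facts, gives
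$$\frac{a_-}2+\frac{a_0}2+\frac\tau{2000}\ge0.577a_0-\frac\tau{1000}.$$
So $a_->\tau/100$. By concavity of $\gamma$, the right half of the cell carries area at least $a_0/4>\tau/40$. This proves the claim.

The number $\tau$ never increases. For $t=2^{-j}$, $j\ge0$, let *phase $t$* consist of the iterations with $t/2<\tau\le t$. Let $A'$ be the total area at the start of the phase. By (8), $t/2<A'\le\omega(200t)$. At most $2000A'/t$ iterations of the phase are not idle.

To count the idle ones, divide $[0,1]$ into $\lceil200A'/t\rceil$ intervals, each carrying area at most $t/200$ at the start of the phase. By the claim, an interval that contains an idle point $x$ lies in the interior of the corresponding $J$. That interior contains at most two earlier data points. So each interval receives at most three idle points. Phase $t$ therefore has at most $C\omega(200t)/t$ iterations.

Suppose that $\omega(s)\le\beta s^{2/3}$ for all $s$. If $t/2<\tau\le t$ after $n$ iterations, summation over the phases gives $n\le C\beta t^{-1/3}$. Also $A_n\le C\beta t^{2/3}$. Hence $A_n\le C\beta^3n^{-2}$, and Lemma 2(a) gives the first assertion.

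By Lemma 2(c), any $\beta>C\Omega(f)$ is valid for all small $s$. The phases with larger $t$ contain finitely many iterations, so the second assertion follows. The last one follows from the lower bound in Theorem 5. $\square$

## 5 Examples

**Example 5.1 (Unbounded slope)**

Let $f(x)=1-\sqrt x$ on $[0,1]$. Pareto frontiers can have such a vertical tangent, and the quadratic bounds of Siem et al. (2007) do not apply to it. With $n$ equal intervals, the first interval alone contributes area at least $n^{-3/2}/6$. Here $\Omega(f)^3=2$. By Theorems 5 and 6, both area rules give order $n^{-2}$, and no choice of points gives a better order. $\square$

**Example 5.2 (Parametric linear programming)**

Let $D$ be a polytope, and let $f\in F$ be a maximum of finitely many affine functions. The scaled optimal value of a linear program with $d$ parameters in its right-hand side is of this form. The set $L$ in Lemma 2 is then a polytope in $\mathbb R^{d+1}$. Bárány and Larman (1988) showed that for such a polytope $|L|-|L_t|=O(t\log^d(1/t))$ as $t\downarrow0$.

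By (4) and (8), we get $G\ge c_fA/\log^d(1/A)$ for small $A$, where $c_f>0$ depends on $f$ and $D$. So each iteration increases $\log(1/A)$ by at least $2^{-d}c_f/\log^d(1/A)$. It follows that
$$A_n\le\exp\big(-c_f'\,n^{1/(d+1)}\big)$$
for some $c_f'>0$ and all large $n$. Algorithm 1 thus converges faster than any power of $n$, without being told that $f$ is piecewise linear. $\square$

## 6 Conclusions and further research

For bounded convex functions with exact evaluations, the Worst-case area rule converges at the optimal order in every dimension. On every convex domain its number of evaluations is within a factor $C^d$ of the deterministic optimum, for accuracies up to $1/40$. Its error is within an absolute factor of the worst-case optimum on the cube and on the ball. For each function of positive affine surface area, its error is asymptotically within an absolute factor of that of the best points for the function. For one variable, the Average area rule has the same convergence rates.

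Several questions remain. We have not analysed the Average area rule for $d\ge2$, because the count of idle iterations uses the order of the real line. We do not know whether the worst-case error of Algorithm 1 is within an absolute factor of the optimum for every domain and every $n$. Our constants are large, and we have not tried to optimize them. Finally, we have not bounded the arithmetic cost of selecting a point. The tolerance $2^{-d}$ in Algorithm 1 leaves room for crude volume estimates.
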